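# Energy Trading and Load Scheduling for Arbitrary Inputs: An Order-Optimal Guarantee From a Forecast That Is Accurate Only in Aggregate

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** An end-user with renewable generation, a battery and flexible loads trades energy with the grid in both directions. Liu et al. gave a Lyapunov algorithm for this problem, with a profit guarantee for independent and identically distributed (i.i.d.) inputs. This article proves a guarantee with no probabilistic assumption. Prices are nonnegative and bounded, the load arriving in a slot does not exceed the service rate, and a forecast is given in advance. The forecast may be wrong in every slot. Let $n$ be the smaller of the load deadline and the number of slots needed to fill the battery. We measure the forecast error $h$ by the cumulative energy that fixed threshold rules move within windows of $n$ slots. Without knowing $h$, our algorithm meets every battery and deadline constraint. On every input sequence, its average profit is within $O(h/n)$ of that of a clairvoyant with the same battery and deadline. No causal algorithm has a smaller worst-case order. The algorithm can also retain the long-run profit of any given feasible causal algorithm, so guarantees for i.i.d. inputs are not lost. The result concerns the order of the gap, and its absolute constant is large.

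**INDEX TERMS** Smart grid, energy trading, load scheduling, non-stationary inputs, forecast error, online algorithms.

## I. INTRODUCTION

A battery moves energy from cheap hours to expensive ones, and a flexible load moves demand in the opposite direction. An end-user who has both must decide in each slot how much to store, serve and trade, before later prices, generation and demand are known.

Liu, Xiao, Liu, Yuan and Zhang [1] treat this problem by Lyapunov optimization. Their Theorem 1 states that a battery and a worst-case delay of order $V$ give an expected average profit within $S/V$ of the optimum. Their stated aim is to approach the optimum with full future information under arbitrary dynamics, but their profit analysis assumes i.i.d. inputs.

Removing that assumption raises three difficulties. First, some information about the future is necessary, as Theorem 2 shows. Second, a forecast rarely predicts individual slots. It may give the number of cheap slots in an afternoon accurately and misplace all of them. Third, the battery and the loads compete for the same renewable energy, so correcting one disturbs the other.

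This article shows that aggregate accuracy is enough. The contributions, for the bounded model of Section III, are as follows.

- We give a deterministic causal algorithm whose gap to the clairvoyant is $O(h/n)$ on every input sequence of length at least $n$. Here $h$ is the aggregate forecast error and $n$ is the smaller of the filling time and the deadline. Capacity and deadline are arbitrary, and no lower bound on the arrival rate is needed.
- We prove a matching lower bound of order $h/n$ for $3\le h\le n$.
- We blend the algorithm with any feasible causal algorithm and obtain the better of their long-run profits on every sequence.
- We deduce bounds for adversarial timing errors. We also deduce bounds for non-stationary random inputs that satisfy only a variance inequality, given a forecast with the same one-slot distributions that satisfies it too. This covers pairwise independent and long-range dependent inputs.

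Section II reviews earlier work. Sections III and IV give the model and the error measure. Section V presents the algorithm and its analysis, Section VI gives applications, and Section VII concludes. The longer proofs are in the appendices.

## II. RELATED WORK

For i.i.d. inputs, a gap of $O(1/V)$ with storage of order $V$ is the standard Lyapunov tradeoff [2]. In [1], the constant $S$ of equation (20) contains queue bounds that grow linearly with $V$, so the printed bound does not itself tend to zero. Our proofs do not use it. Learning the Lagrange multiplier improves the tradeoff for stationary inputs, under conditions on the dual function [3]–[5]. For storage alone with a known i.i.d. price law, [6] gives near-optimal regret rates for several classes of laws.

For arbitrary inputs, Lyapunov methods compete with schedules that are optimized separately over frames [7], [8]. The gap is proportional to the frame length divided by $V$, so it does not vanish when a frame is long enough to fill the battery. Competitive analysis of storage with flexible demand gives multiplicative bounds instead [9].

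A third group of works uses advance information. For allocating fixed budgets to independent non-stationary requests, estimated distributions suffice [10], and so does one sample per slot [11]–[13]. Regret bounds for model predictive control are expressed through slot-by-slot prediction errors [14]. Predictions of item frequencies have been used for online knapsack [15]. This is the closest precedent we know for our error measure, but it involves no replenishment or deadlines.

**TABLE 1.** Comparison of guarantees.

| Work | Inputs | Advance information | Benchmark |
|---|---|---|---|
| [1]–[5] | stationary | none | long-run optimum |
| [7], [8] | arbitrary | none | lookahead over frames |
| [10]–[13] | independent | distributions or samples | hindsight, fixed budgets |
| This article | arbitrary | forecast accurate in aggregate | hindsight, same battery and deadline |

Several ingredients are borrowed. Adding feedback to a reference multiplier appears in [3]–[5], and following a precomputed plan appears in [10]–[12]. Bounding cumulative deviations over all intervals follows network calculus [16]. Lemma 1 is an instance of the substitution properties of network flows [17]. The blend uses online gradient descent [18], in the spirit of expert algorithms for buffering [19]. The new ingredients are the two-level bid controller of Section V-C and its analysis.

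## III. SYSTEM MODEL

The slots are $t=1,\dots,T$. In slot $t$ the user observes $\omega_t=(p_t,e_t,a_t)$, consisting of the price, the renewable energy and the new flexible load. The user then discharges $b_t\in[-b_{\max},b_{\max}]$ from the battery and serves $d_t\in[0,d_{\max}]$ units of load. We choose units so that

$$0\le p_t\le1,\quad e_t\ge0,\quad 0<b_{\max}\le1,\quad 0\le a_t\le a_{\max}\le d_{\max}\le1,$$

with $a_{\max}>0$.

The battery has capacity $B_{\max}>0$ and a given initial level $B_1\in[0,B_{\max}]$. Its level satisfies

$$B_{t+1}=B_t-b_t,\qquad 0\le B_{t+1}\le B_{\max}.\tag{1}$$

Loads are served in order of arrival. A load arriving in slot $t$ must be served in slots $t+1,\dots,t+D$, where the integer $D\ge1$ is the quantity $T_{\max}$ of [1]. Put $A_t=\sum_{s\le t}a_s$ and $L_t=\sum_{s\le t}d_s$, both zero for $t\le0$. The requirement is

$$A_{t-D}\le L_t\le A_{t-1}.\tag{2}$$

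The net purchase is $d_t-b_t-e_t$. Energy is bought at price $p_t$ and sold at price $\beta p_t$, where $0<\beta<1$. A net purchase $x$ therefore costs

$$\phi_t(x)=p_t\max\{x,0\}-\beta p_t\max\{-x,0\}.$$

This function is convex, with slopes in $[0,1]$.

## IV. PROBLEM FORMULATION

A schedule is *feasible* if it obeys the rate limits, (1) and (2).

**Problem One:** Over feasible schedules, maximize the average profit

$$C=-\frac1T\sum_{t=1}^T\phi_t(d_t-b_t-e_t).$$

Let $C^*$ be the optimal value when the whole sequence $\omega$ is known. A *causal* algorithm knows only $\omega_1,\dots,\omega_t$ in slot $t$, together with a forecast $\hat\omega_1,\dots,\hat\omega_T$ given at the start. The forecast obeys the same bounds as the input. Hats denote forecast quantities, and $O(\cdot)$ hides absolute constants unless stated otherwise.

We regard the supply, the battery and the loads as nodes $0,1,2$, and write an action as

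$$u=(u_0,u_1,u_2)=(b-d,\,-b,\,d).$$

Its coordinates sum to zero, and each ranges over an interval of length at most 3. Define

$$c_t(u)=\phi_t(-u_0-e_t)-\phi_t(-b_{\max}-e_t)\in[0,3].$$

The subtracted term does not depend on the action, so Problem One amounts to minimizing $\sum_tc_t(u_t)$. Call the minimum $\mathrm{OPT}(\omega)$.

A *bid* is a vector $y\in\mathbb R^3$. A *response* to $y$ in slot $t$ maximizes $y\cdot u-c_t(u)$ subject only to the rate limits. Let $g_t(y)$ be the maximum, and note that $g_t(0)=0$.

Responses are threshold rules. Put $\theta_i=y_i-y_0$, $w_1=2b_{\max}$ and $w_2=d_{\max}$. Call $y$ *generic* if $\theta_1\ne\theta_2$ and neither equals a buying or selling price of the sequences under consideration. The response $u_t(y)$ is then unique. Node $i\in\{1,2\}$ takes its minimum intake plus

$$\psi\,\mathbf 1\{\beta p_t<\theta_i\}+(w_i-\psi)\,\mathbf 1\{p_t<\theta_i\}.\tag{3}$$

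Here $\psi=\min\{w_i,e_t+b_{\max}\}$ for the higher bidder, and $\psi=\min\{w_i,(e_t+b_{\max}-w_{3-i})^+\}$ for the lower one. Indeed, the first $e_t+b_{\max}$ units cost $\beta p_t$ each and are offered to the higher bidder first.

Set

$$n=\min\{\lceil B_{\max}/b_{\max}\rceil,\ D\}.$$

Divide the horizon into consecutive *windows* of $n$ slots, the last possibly shorter. The *discrepancy* of two sequences $\omega^\circ,\hat\omega$ on a window $J$ is the largest of the numbers

$$\Big|\sum_{t\in I}(a^\circ_t-\hat a_t)\Big|,\qquad \Big|\sum_{t\in I}\big(u^\circ_{t,i}(y)-\hat u_{t,i}(y)\big)\Big|,\tag{4}$$

over intervals $I\subseteq J$, nodes $i$ and generic bids $y$. The bid is constant within each sum, and errors of opposite signs cancel.

**Definition 1:** A number $h\ge3$ is an *error bound* for $J$ if the prices of $\omega$ in $J$ can be changed by at most $h/n$ each, within $[0,1]$, so that the resulting sequence $\omega^\circ$ has discrepancy at most $h$ from $\hat\omega$ on $J$.

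Any number larger than an error bound is again an error bound.

Let $\chi_i$ be the $i$th unit vector. Write

$$\|y\|=\max_iy_i-\min_iy_i,\qquad \operatorname{lead}_i(y)=y_i-\max_{l\ne i}y_l.$$

Then $\operatorname{lead}_i(y+y')\ge\operatorname{lead}_i(y)-\|y'\|$.

**Lemma 1:** Let $u,u'$ be responses to $y,y'$ for the same input.

(a) If $\sigma\in\{1,-1\}$ and $\operatorname{lead}_i(\sigma(y-y'))>0$, then $\sigma(u_i-u_i')\ge0$.

(b) If the price changes by at most $\eta$, then for the changed input $u$ is a response to $y+\zeta\chi_0$ for some $|\zeta|\le\eta$.

*Proof:* See Appendix A.

## V. DYNAMIC ENERGY TRADE ANALYSIS

### A. REFERENCE PLAN

We first solve Problem One for the forecast. This is a linear program. Its solution $(\hat u_t)$, written without an argument, is the *plan*.

**Lemma 2:** There are reference bids $\hat y_t\in\{0\}\times[0,1]^2$ such that $\hat u_t$ is a response to $\hat y_t$ for the forecast, and $\sum\|\hat y_{t+1}-\hat y_t\|\le3$ within each window.

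*Proof:* See Appendix A.

Within a window $J$, define a clock by

$$\tau_{t+1}-\tau_t=\frac1n+\|\hat y_{t+1}-\hat y_t\|.$$

It advances by less than 4 in total. Put

$$I(s,r)=\{t\in J:\ t\ge s,\ \tau_t-\tau_s<r\}.$$

### B. COMPARISON WITH A CONSTANT BID

The algorithm will bid $\hat y_t+o_t$ for an offset $o_t$. Although (4) concerns constant bids, it also controls two moving bids when a constant bid separates them.

**Lemma 3:** Let $h$ be an error bound for $J$, let $\rho\ge h/n$, and let $I\subseteq I(s,\rho)$ be an interval. For $t\in I$, let $u_t$ respond to $\hat y_t+o_t$ for the input. Let $u'_t$ respond to $\hat y_t+v$ for the forecast, where $v$ is fixed. If a node $i$ and a sign $\sigma$ satisfy

$$\operatorname{lead}_i(\sigma(o_t-v))\ge4\rho\qquad(t\in I),$$

then $\sigma\sum_{t\in I}(u_{t,i}-u'_{t,i})\ge-h$.

*Proof:* By Lemma 1(b), $u_t$ responds to $\hat y_t+o_t+\zeta_t\chi_0$ for $\omega^\circ_t$, with $|\zeta_t|\le\rho$. Let $y=\hat y_s+v+\frac32\rho\sigma\chi_i$. Since $\|\hat y_t-\hat y_s\|<\rho$, node $i$ has lead at least $\rho/2$ in both

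$$\sigma(\hat y_t+o_t+\zeta_t\chi_0-y)\quad\text{and}\quad\sigma(y-\hat y_t-v).$$

Perturb $y$ to a generic bid, keeping these leads positive. Lemma 1(a) gives

$$\sigma(u_{t,i}-u'_{t,i})\ge\sigma\big(u^\circ_{t,i}(y)-\hat u_{t,i}(y)\big).$$

Sum over $I$ and use (4). ∎

### C. ENERGY TRADING AND LOAD SCHEDULING ALGORITHM

The algorithm tracks the deviation $Z=\sum(u_t-\hat u_t)$ of its requested actions from the plan. It must keep $Z$ of order $h$ while the total variation of its bids in a window stays bounded. It does so in *stages*.

A stage has a starting slot $s$, a node $i$, a sign $\sigma$, a quota $H>3$ and a cap $R$. Its *progress* is the change in $\sigma Z_i$ since it began. From the forecast, compute

$$\ell(r)=\sum_{t\in I(s,r)}\sigma\big(\hat u_{t,i}(\hat y_t+r\sigma\chi_i)-\hat u_{t,i}\big).\tag{5}$$

Here and below, ties are broken by fixed measurable rules. By Lemma 1(a), each term of (5) lies in $[0,3]$.

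The *scale* $r$ of the stage is the first of $R,R/2,R/4,\dots$ with $\ell(r)<H$. It exists because $I(s,r)=\{s\}$ for $r\le1/n$. The stage is *capped* if $r=R$. Otherwise $\ell(2r)\ge H$. With $h$ the current guess of the error, the stage has two phases.

1. **Push** (omitted if the stage is capped). Use the offset $10r\sigma\chi_i$ until the progress reaches $H-h$ or $I(s,2r)$ ends.
2. **Hold.** Use the offset $\frac r4\sigma\chi_i$ in the remaining slots of $I(s,r/16)$, if there are any.

The push corrects the deviation. The hold preserves the correction until the clock has advanced in proportion to the offset used.

**Algorithm 1: Push-and-hold trading and scheduling**

Let $K=10^9$. At the start of each window, set $h=3$ and begin a *run*. A run starts with $Z=0$ and $X=0$, and stops at the end of the window at the latest.

1. Perform *outer* stages one after another. Each uses a node $i$ with the largest $|Z_i|$, a sign $\sigma$ with $\sigma Z_i\le0$, quota $2000h$ and cap 64.
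2. During an outer stage of scale $r$, perform *inner* stages one after another. Each uses the node $k\ne i$ for which $\sigma Z_k$ has grown most since the outer stage began. Its sign is $-\sigma$, its quota is $100h$ and its cap is $r/20$. The last inner stage is cut off when the outer stage ends.
3. In slot $t$, let $y_t$ be $\hat y_t$ plus the two current offsets. Request a response $u_t$ to $y_t$.
4. Execute the request after *clipping*. That is, project its discharge onto $[B_t-B_{\max},B_t]$ and its service onto $[A_{t-D}-L_{t-1},A_{t-1}-L_{t-1}]$.
5. Using the unclipped request, add $u_t-\hat u_t$ to $Z$ and $c_t(u_t)-\hat c_t(\hat u_t)$ to $X$. If $|Z|_\infty>Kh$ or $X>Kh$, double $h$ and begin a new run in the next slot.

**Lemma 4:** If the guess $h$ of a run is an error bound for its window, then $|Z|_\infty\le Kh$ and $X\le Kh$ throughout the run.

*Proof:* See Appendix B.

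### D. ALGORITHM PERFORMANCE ANALYSIS

**Theorem 1:** There is an absolute constant $S$ such that the following hold for every capacity, deadline, input sequence and forecast in the model of Section III.

(1) Algorithm 1 is causal and feasible. The battery stays in $[0,B_{\max}]$, no load waits more than $D$ slots, and the backlog is at most $Da_{\max}$.

(2) If $h_J$ is an error bound for each window $J$, then the average profit $C$ of Algorithm 1 satisfies

$$C\ge C^*-\frac ST\sum_Jh_J.\tag{6}$$

In particular, if $T\ge n$ and $h$ is an error bound for every window, then $C\ge C^*-2Sh/n$.

(3) Given any other causal algorithm that is feasible for the same system, with average profit $C'$, there is a causal feasible blend of the two whose average profit on every sequence is at least

$$\max\{C,C'\}-8\sqrt{(B_{\max}+D)/T}.\tag{7}$$

*Proof:* See Appendix C.

The last term of (7) vanishes as $T\to\infty$. The blend therefore keeps any long-run guarantee of a feasible Lyapunov or learning-aided algorithm, even when the forecast is useless. We do not claim a faster rate than those algorithms on i.i.d. inputs.

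**Theorem 2:** Let $3\le h\le n$ and $T\ge3n$. There is a forecast with the following property. For every causal feasible algorithm, possibly randomized, there is an input for which $h$ is an error bound in every window and

$$C^*-\mathbb E\,C\ge\frac{\beta\min\{a_{\max},b_{\max}\}}{144}\cdot\frac hn.$$

*Proof:* See Appendix D.

For fixed $\beta$ and fixed rate limits, the optimal worst-case gap is thus $\Theta(h/n)$. Taking $h=n$ shows that an algorithm without a forecast has a worst-case gap bounded away from zero, however large the battery and the deadline are.

## VI. APPLICATIONS

We give two consequences in which the forecast can have an error of constant size in every slot. Both concern Algorithm 1 and assume $T\ge n$.

**Corollary 1:** Suppose the input is obtained by permuting the forecast, moving no slot by more than $m$ positions, and then changing each price by at most $\eta$. Then

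$$C^*-C=O\Big(\frac{m+1}{n}+\eta\Big).$$

*Proof:* The permutation exchanges at most $2m$ entries of any interval with entries outside it. Hence $\max\{3,6m,n\eta\}$ is an error bound. ∎

**Corollary 2:** Let the input and the forecast be random, with $\omega_t$ and $\hat\omega_t$ equal in distribution for each $t$. Suppose that, for some $\kappa\ge1$, each of the two sequences satisfies

$$\operatorname{Var}\sum_{t\in J}f_t(\omega_t)\le\kappa\sum_{t\in J}\operatorname{Var}f_t(\omega_t)\tag{8}$$

for every window $J$ and all bounded measurable functions $f_t$. Then

$$\mathbb E(C^*-C)=O\big(\sqrt{\kappa/n}\,\log^2(2n)\big).$$

*Proof:* See Appendix E.

The distributions may be unknown and may change arbitrarily with $t$. The forecast need not be independent of the input. When the distributions are periodic, it can be a past record taken at the same phase.

Pairwise independence gives $\kappa=1$. More generally, let $\varrho_{st}$ be the maximal correlation between functions of slots $s$ and $t$. Then (8) holds with $\kappa=\max_J\max_{s\in J}\sum_{t\in J}\varrho_{st}$. If $\varrho_{st}\le c|s-t|^{-\alpha}$ for $s\ne t$, with $0<\alpha<1$, the gap is $O(n^{-\alpha/2}\log^2(2n))$, with a constant depending on $c$ and $\alpha$.

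## VII. CONCLUSION

For bounded but otherwise arbitrary inputs, a forecast with aggregate error $h$ allows an end-user to come within $O(h/n)$ of the clairvoyant profit under hard battery and delay constraints. This order is optimal in the worst case, and $h$ need not be known. The constants were chosen to keep the proofs short and are far too large for sizing a real battery. No simulations are reported. Obtaining the same order with a practical constant remains open.

## APPENDIX A
## PROOF OF LEMMAS 1 AND 2

Dualize the constraint $u_0+u_1+u_2=0$. An action $u$ responds to $y$ exactly when, for some number $\pi$,

- $u_i$ maximizes $(y_i-\pi)u_i$ over its range, for $i=1,2$, and
- $\pi-y_0\in\partial\phi_t(-u_0-e_t)$.

In each of the three conditions, a strictly larger value of $y_i-\pi$ gives a weakly larger $u_i$.

*Proof of Lemma 1:* For (a), exchanging the two bids reduces the claim to $\sigma=1$. Let $\pi,\pi'$ be their multipliers. If $y_i-y'_i>\pi-\pi'$, then $u_i\ge u'_i$. Otherwise $y_l-y'_l<\pi-\pi'$ for both $l\ne i$. Then $u_l\le u'_l$ for both, and $u_i\ge u_i'$ because the coordinates sum to zero.

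For (b), each subgradient of $\phi_t$ is within $\eta$ of a subgradient of the changed function at the same point. Keep $\pi$ and adjust $y_0$. ∎

*Proof of Lemma 2:* Take optimal multipliers for the inequalities (1) and (2) in the forecast program. Let $\hat y_{t,1}$ be the sum, over slots $s\ge t$, of the multiplier of the lower bound in (1) minus that of the upper bound. Define $\hat y_{t,2}$ in the same way from (2), and put $\hat y_{t,0}=0$. The Lagrangian is $\sum_t(\hat c_t(u_t)-\hat y_t\cdot u_t)$ plus a constant. Hence $\hat u_t$ responds to $\hat y_t$.

The corresponding $\pi$ lies in $[0,1]$. Truncating both bids to $[0,1]$ therefore preserves the response conditions, and it creates no new rise or fall.

By complementary slackness, $\hat y_{t,1}$ falls after slot $t$ only if $\hat B_{t+1}=0$, and rises only if $\hat B_{t+1}=B_{\max}$. Since $(n-1)b_{\max}<B_{\max}$, both cannot happen in one window. Its variation there is at most 1.

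Similarly, $\hat y_{\cdot,2}$ rises after slot $s$ only if $\hat L_s=\hat A_{s-1}$, and falls after slot $t$ only if $\hat L_t=\hat A_{t-D}$. Suppose the first rise $s$ in a window precedes the last fall $t$. Then $t-D\le s-1$, so $\hat L_t\le\hat L_s$, and the plan serves nothing in slots $s+1,\dots,t$. Set the load bid to zero in those slots. This preserves the response conditions because $\pi\ge0$.

In every window, the load bid is now nonincreasing and then nondecreasing. Its variation there is at most 2, which gives the total of 3. ∎

## APPENDIX B
## PROOF OF LEMMA 4

If $h>n/5$, then $|Z|_\infty$ and $X$ are at most $3n<15h$. Assume $h\le n/5$. One slot changes each coordinate of $Z$ by at most $3\le h$.

**Step 1: Scales.** An uncapped stage has $\ell(2r)\ge H$. Hence $I(s,2r)$ has at least $H/3$ slots, and $2r>(H/3-1)/n$. This gives $r\ge320h/n$ for uncapped outer stages and $r\ge16h/n$ for uncapped inner stages.

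The same bounds hold for capped stages, since $64\ge320h/n$ and the inner cap is one twentieth of the outer scale. Lemma 3 therefore applies to every push with $\rho=2r$ and to every hold with $\rho=r/16$.

Fix an outer stage with node $i$ and scale $r$. Take $\sigma=1$; the other case follows by reversing all signs. During an inner stage with node $k$ and scale $r'$, let $j$ be the third node. The total offset is

$$o_t=M\chi_i-M'\chi_k,\qquad M\in\{10r,r/4\},\quad M'\in\{10r',r'/4\}.$$

Since $r'\le r/20$, we have $M'\le r/2$ and $M\ge5r'$.

**Step 2: Progress.** Node $i$ has lead $M$ in $o_t$, and node $k$ has lead $M'$ in $-o_t$. Lemma 3 with $v=0$ and $u_t'=\hat u_t$ gives the following for both stages.

(P1) Over any subinterval of a phase, the progress falls by at most $h$.

For the outer push take $v=2r\chi_i$, and for the inner push take $v=-2r'\chi_k$. The leads are $8r$ and $8r'$, respectively. By Lemma 3 and (5), a push that lasts through its whole interval makes progress at least $H-h$, where $H$ is its quota. The stopping rule then gives:

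(P2) The progress is at most $H$ during a push, and at least $H-h$ when the push is completed.

In the outer hold, take $v=r\chi_i$. Node $i$ has lead $3r/4-M'\ge r/4$ in $v-o_t$. Lemma 3 with sign $-1$, together with the nonnegativity of the terms of (5), gives:

(P3) Over any subinterval of the outer hold, $Z_i$ rises by at most $\ell(r)+h\le2001h$.

In the inner hold, take $v=\frac{r'}4\chi_i-\frac{r'}2\chi_k$, and let $u'_t$ respond to $\hat y_t+v$ for the forecast. Node $j$ has lead $r'/4$ in $v-o_t$, so Lemma 3 gives $\sum(u_{t,j}-u'_{t,j})\le h$.

Node $i$ has positive lead in $v$, and node $k$ has positive lead in $v+r'\chi_k$. By Lemma 1(a),

$$u'_{t,i}\ge\hat u_{t,i},\qquad u'_{t,k}\ge\hat u_{t,k}(\hat y_t-r'\chi_k).$$

Since the coordinates sum to zero,

$$u'_{t,j}-\hat u_{t,j}\le\hat u_{t,k}-\hat u_{t,k}(\hat y_t-r'\chi_k).$$

The right side is a term of (5) for the inner stage. Hence:

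(P4) Over any subinterval of the inner hold, $Z_j$ rises by at most $101h$.

**Step 3: One outer stage.** Let $z$ be the change in $Z$ since the outer stage began. By (P1), $z_i$ falls by at most $2h$ over any subinterval. In particular, $z_j+z_k\le2h$ at all times. The choice of $k$ therefore gives $z_j\le h$ at the start of each inner stage.

During the inner push, $z_k$ is at most $100h$ below its starting value, and $z_i$ is at most $2h$ below its value at that time. So $z_j$ rises by at most $102h$. With (P4), we get $z_j\le204h$ throughout the inner stage.

By (P1) and (P2), $z_k$ never exceeds its value at the start of the inner stage by more than $h$. If the stage is uncapped and completed, $z_k$ ends no higher than it started.

The outer stage lies in $I(s,2r)$. The starting times of capped inner stages are at least $r/320$ apart on the clock, so there are at most 640 of them. Induction over the inner stages shows that, at all times,

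$$z_l\le(204+640+1)h=845h\qquad(l\ne i).\tag{9}$$

Now put $H=2000h$. By (P1)–(P3), $-2h\le z_i\le2H+h$. Together with (9) and the zero sum, this gives $|z|_\infty\le3H$. At the end of a completed uncapped outer stage, $z_i\ge H-2h$.

**Step 4: The deviation.** A capped outer stage covers $I(s,4)$, which is the rest of the window. Every outer stage except the last is therefore uncapped and completed.

At the start of such a stage, $Z_i=-\zeta$, where $\zeta=|Z|_\infty$. The other two coordinates are then nonnegative and sum to $\zeta$. By Step 3, the change $z$ over the stage satisfies

$$Z\cdot z\le-\zeta(H-2h-845h)\le-\zeta H/2.$$

Consequently,

$$|Z+z|_2^2\le|Z|_2^2-\zeta H+27H^2.$$

If $\zeta\ge27H$, the Euclidean norm does not increase. Otherwise

$$|Z+z|_2\le(27\sqrt2+3\sqrt3)H<45H.$$

Thus $|Z|_2\le45H$ at the start of every outer stage, and at all times

$$|Z|_\infty\le48H=96000h.\tag{10}$$

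**Step 5: Variation of the bids.** After a completed stage of scale $r$, the next stage starts at least $r/16$ later on the clock. The outer scales therefore sum to at most $16\cdot4+64=128$.

The last inner stage of an outer stage has scale at most $r/20$. The inner scales therefore sum to at most $64+128/20<71$.

The offset of a stage of scale $r$ has variation at most $20r$, counting its departure from zero and its return to zero. With Lemma 2, for every slot $t$ of the run,

$$\|y_t\|+\sum_{s<t}\|y_{s+1}-y_s\|\le1+3+20\cdot199<4000.\tag{11}$$

Here and in Step 6, sums begin at the first slot of the run.

**Step 6: Cost.** Let $Z^{(t)}$ be the deviation after slot $t$, and define

$$F_t(y)=y\cdot Z^{(t)}-\sum_{s\le t}\big(g^\circ_s(y)-\hat g_s(y)\big).$$

This function is continuous and piecewise linear, and $F_t(0)=0$. At a generic bid its gradient has zero sum. By (4) and (10), the entries of the gradient are at most $10^5h$ in absolute value.

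A vector $q\in\mathbb R^3$ with zero sum satisfies $|q\cdot y|\le|q|_\infty\|y\|$. Hence $F_t$ is $10^5h$-Lipschitz with respect to $\|\cdot\|$.

We have $c_s(u_s)=y_s\cdot u_s-g_s(y_s)$ and $\hat c_s(\hat u_s)\ge y_s\cdot\hat u_s-\hat g_s(y_s)$. Also $|g_s-g_s^\circ|\le3h/n$, because $|c_s-c^\circ_s|\le3h/n$. Therefore

$$c_s(u_s)-\hat c_s(\hat u_s)\le F_s(y_s)-F_{s-1}(y_s)+3h/n.$$

Summing and using (11),

$$X\le F_t(y_t)+\sum_{s<t}\big(F_s(y_s)-F_s(y_{s+1})\big)+3h\le4\cdot10^8h+3h\le Kh.\qquad∎$$

## APPENDIX C
## PROOF OF THEOREM 1

**(1).** The clipping interval for the discharge contains zero, so projection preserves its rate limit. By induction, the clipping interval for the service has lower end at most $A_{t-D}-A_{t-D-1}\le d_{\max}$ and upper end at least zero. Projection therefore preserves that rate limit too. Constraints (1) and (2) hold by construction, and (2) gives $A_t-L_t\le Da_{\max}$.

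**(2).** By Lemma 4, the guess is never doubled once it reaches $h_J$. The guesses used in $J$ therefore sum to at most $4h_J$. In every run, $|Z|_\infty$ and $X$ are at most $Kh+3$. Hence, for every interval $I\subseteq J$,

$$\Big|\sum_{t\in I}(u_t-\hat u_t)\Big|_\infty=O(h_J),\qquad\sum_{t\in J}\big(c_t(u_t)-\hat c_t(\hat u_t)\big)\le O(h_J).\tag{12}$$

Each unit of clipping changes the cost by at most 1. To bound the clipping, we use the following observation.

Suppose $Y_t=Y_{t-1}+\xi_t+\nu_t$ on an interval where $\nu$ does not change sign. Suppose that sums of $\xi$ over subintervals are at most $M$ in absolute value. Suppose also that $Y_t\le M$ whenever $\nu_t>0$, and $Y_t\ge-M$ whenever $\nu_t<0$. Then

$$\sum|\nu_t|+|Y_{\rm end}|\le|Y_{\rm start}|+4M.\tag{13}$$

This is clear if $\nu\equiv0$. Otherwise, by symmetry take $\nu\ge0$, and let $t$ be the last slot with $\nu_t>0$. Then $\sum\nu\le Y_t+|Y_{\rm start}|+M$ and $|Y_{\rm end}|\le|Y_t|+M$. Adding these and using $Y_t+|Y_t|\le2M$ proves (13).

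*Battery.* Take $Y_t=B_{t+1}-\hat B_{t+1}$ and $\xi_t=u_{t,1}-\hat u_{t,1}$, and let $\nu_t$ be the clipping correction. A positive correction leaves the battery empty, so $Y_t\le0$. A negative one leaves it full, so $Y_t\ge0$.

Both cannot occur in one window, since $(n-1)b_{\max}<B_{\max}$. Apply (13) to each window with $M=O(h_J)$. Since $Y_0=0$, the total battery clipping is $O(\sum_Jh_J)$.

*Loads.* Take

$$Y_t=(L_t-A_{t-1})-(\hat L_t-\hat A_{t-1}),\qquad \xi_t=u_{t,2}-\hat u_{t,2}-(a_{t-1}-\hat a_{t-1}),$$

with $a_0=\hat a_0=0$. A negative correction gives $L_t=A_{t-1}$, so $Y_t\ge0$. A positive correction gives $L_t=A_{t-D}$, so

$$Y_t\le(\hat A_{t-1}-\hat A_{t-D})-(A_{t-1}-A_{t-D}).$$

Divide time into blocks of $D$ slots. After a negative correction at $s$, every later $t$ in the same block has $A_{t-D}\le A_{s-1}=L_s$. No positive correction can therefore follow in that block. Each block splits into two intervals on which $\nu$ does not change sign.

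By (4) and (12), we can apply (13) to each of these intervals. We take $M$ to be a constant times the sum of $h_J$ over the windows meeting that block or the preceding one. Since $n\le D$, each window is counted for at most three blocks. The total load clipping is $O(\sum_Jh_J)$.

We have shown that the executed schedule is feasible and that

$$\text{its cost}\le\mathrm{OPT}(\hat\omega)+O\Big(\sum_Jh_J\Big).\tag{14}$$

It remains to replace $\hat\omega$ by $\omega$. Join the sequences $\omega^\circ$ of the separate windows. Discrepancy is symmetric, so (14) also applies with input $\hat\omega$ and forecast $\omega^\circ$. This gives

$$\mathrm{OPT}(\hat\omega)\le\mathrm{OPT}(\omega^\circ)+O\Big(\sum_Jh_J\Big).$$

Finally, $\omega$ and $\omega^\circ$ have the same feasible schedules, and their costs differ by at most $3h_J/n$ per slot of $J$. Hence $\mathrm{OPT}(\omega^\circ)\le\mathrm{OPT}(\omega)+3\sum_Jh_J$. Substituting into (14) and dividing by $T$ proves (6).

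**(3).** Simulate both algorithms. Let $u_t^1,u_t^2$ be their executed actions and $c^1_t,c^2_t\in[0,3]$ their costs. Put $W=B_{\max}+D\ge1$ and $\gamma=(WT)^{-1/2}$. Start with $\lambda_1=1/2$, and let $\lambda_{t+1}$ be the projection of $\lambda_t-\gamma(c_t^1-c_t^2)$ onto $[0,1]$. Request $\lambda_tu^1_t+(1-\lambda_t)u_t^2$ and clip as before. The result is feasible by the proof of property (1).

For $\lambda\in\{0,1\}$,

$$(\lambda_{t+1}-\lambda)^2\le(\lambda_t-\lambda)^2-2\gamma(\lambda_t-\lambda)(c_t^1-c^2_t)+9\gamma^2.$$

Summing and using convexity, the requests cost at most $1/(2\gamma)+9\gamma T/2$ more than either algorithm.

Consider the $\ell^1$ distance between the actual state $(B_{t+1},L_t)$ and the $\lambda_t$-mixture of the two simulated states. The mixture satisfies (1) and (2), so clipping reduces this distance by exactly the amount clipped. A change of weight increases the distance by at most $W|\lambda_{t+1}-\lambda_t|\le3\gamma W$. The total clipping is therefore at most $3\gamma WT$.

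The three losses sum to at most $8\sqrt{WT}$, which proves (7). ∎

## APPENDIX D
## PROOF OF THEOREM 2

Let $k=\lfloor h/3\rfloor\ge h/6$ and $e_t\equiv2$. The user never buys, so up to a constant the cost of a slot is $\beta p_t(d_t-b_t)$. The battery and load problems separate. In each of them, the clairvoyant does at least as well as the algorithm.

The input repeats a cycle whose length lies between $n$ and $3n$. Each cycle contains $k$ consecutive slots with a common price $\xi\in\{0,1\}$, chosen by a fresh fair coin. Slots after the last full cycle have price zero and no arrivals. The forecast is the same sequence with every $\xi$ equal to 0.

A window contains at most $k$ slots in which the input and the forecast differ. Hence $h\ge3k$ is an error bound.

*Case $n=\lceil B_{\max}/b_{\max}\rceil$.* There are no loads. A cycle has $n$ slots at price 0, then $n$ slots at price $1/2$, then $k$ slots at price $\xi$. Note that $kb_{\max}\le B_{\max}$.

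Let $x$ be the battery level just before $\xi$ is revealed. Conditionally on the past, the expected battery revenue of the cycle, divided by $\beta$, is at most

$$\tfrac12(B_{\max}-x)+\tfrac12x=\tfrac12B_{\max}.$$

The clairvoyant fills the battery at price 0 and keeps $x=\xi kb_{\max}$. Its corresponding revenue is $B_{\max}/2+kb_{\max}/4$.

*Case $n=D$.* A load $a_{\max}$ arrives in each of the first $k$ slots of a cycle. The cycle has $k+1$ slots at price $1/2$, then $k$ slots at price $\xi$, then $D$ slots at price 1.

Let $x$ be the load still unserved just before $\xi$ is revealed. The conditional expected service cost, divided by $\beta$, is at least

$$\tfrac12(ka_{\max}-x)+\tfrac12x=\tfrac12ka_{\max}.$$

The clairvoyant uses delay 1 when $\xi=1$ and delay $k+1\le D$ when $\xi=0$. Its corresponding cost is $ka_{\max}/4$.

In either case, the expected loss per cycle is at least $\beta k\min\{a_{\max},b_{\max}\}/4$. There are at least $T/(6n)$ cycles. The claimed bound therefore holds on average over the coins, and so it holds for some outcome of them. ∎

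## APPENDIX E
## PROOF OF COROLLARY 2

Fix a window $J$ and take $\omega^\circ=\omega$. The two sequences have the same one-slot distributions. By (3), it suffices to bound, for each sequence, the expected supremum of

$$\Big|\sum_{t\in I}\big(f(\omega_t)\mathbf 1\{p_t<\theta\}-\mathbb E[f(\omega_t)\mathbf 1\{p_t<\theta\}]\big)\Big|\tag{15}$$

over prefixes $I$ of $J$ and real $\theta$. Here $f$ is one of nine fixed functions with values in $[0,2]$: the arrival $a$, or one of the functions $\psi$ and $w_i-\psi$ in (3).

Let $\mu$ be the sum of the laws of $p_t$ over $t\in J$. Its mass is at most $n$. Cutting at its integer quantiles divides $[0,1]$ into at most $2n+1$ consecutive cells, each a single point or of mass at most 1.

Every set $\{p<\theta\}$ lies between two unions of initial cells whose masses differ by at most 1. Since $0\le f\le2$, restricting (15) to such unions lowers the supremum by at most 2.

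Group both the slots and the cells dyadically. There are $O(\log^2(2n))$ shapes of dyadic rectangles. A prefix of slots times a prefix of cells is a disjoint union of at most one rectangle of each shape, as in the Rademacher–Menshov argument.

Rectangles of one shape are disjoint. By (8), the variances of their sums total at most $4\kappa n$. The expected largest absolute centered sum of that shape is therefore at most $2\sqrt{\kappa n}$.

Summing over the shapes, the expected discrepancy is $O(\sqrt{\kappa n}\log^2(2n))$. Let $h_J$ be the larger of 3 and the discrepancy, and take expectations in (6). ∎
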